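# PARAMETRIC WELL-POSEDNESS FOR QUASIVARIATIONAL-LIKE INEQUALITIES WITH ANCHORED CONSTRAINT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Cheng characterized parametric well-posedness of quasivariational-like inequalities by the diameter, and its generalized form by the Kuratowski measure, of the approximate solution sets. We replace their four assumptions on the constraint mapping by one weaker geometric condition, called anchoring. We also relax monotonicity to submonotonicity, and keep their other assumptions. For $\eta(u,v)=u-v$ and nondegenerate constraint mappings, anchoring is proved to be necessary as well as sufficient for the characterizations to hold at each parameter for all bifunctions of their class. The results hold in arbitrary Banach spaces, with a nontrivial parameter space.

2020 Mathematics Subject Classification: 49K40, 49J40, 90C31.

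Keywords and phrases: parametric well-posedness, quasivariational-like inequalities, constraint qualification, measure of noncompactness.

## 1. Introduction

A problem is well-posed when its approximate solutions are forced to approach exact ones. The notion goes back to Tykhonov [1], and its description by the size of approximate solution sets to Furi and Vignoli [2]. Such metric characterizations were obtained by Lignola [3] for quasivariational inequalities, by Fang and Hu [4] for parametric variational inequalities defined by bifunctions, by Ceng et al. [5] for mixed quasivariational-like inequalities, and by Hu, Fang and Huang [6] for parametric quasivariational inequalities. In 2011, Wang and Cheng [7, Theorems 3.1 and 4.1] proved them for parametric quasivariational-like inequalities with $\eta$-monotone bifunctions. They assumed that the constraint mapping $F$ is closed, lower semicontinuous and convex-valued, and that

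$$\text{every convergent sequence }\{u_n\}\text{ admits an }m\text{ with }\operatorname{int}\bigcap_{n\ge m}F(u_n)\ne\emptyset. \tag{1.1}$$

Later papers treat other tolerances, hemivariational terms and split problems [8-11]. The related question of closedness of solution mappings is studied in [12-14]. As far as we know, the conditions placed on the constraints in these works are only sufficient.

In this paper, we ask which constraint mappings make the theorems of [7] true. The question is analogous to that of the weakest constraint qualification in nonlinear programming, settled by Gould and Tolle [15]. We introduce *anchored* mappings and prove the following.

1. Both characterizations hold for every anchored $F$ and for a class of bifunctions larger than that of [7] (Theorems 3.1 and 4.1).
2. Let $\eta(u,v)=u-v$, and let $F$ be nondegenerate, for instance with convex values of dimension at least two and diameters bounded away from zero. If $F$ is not anchored and the parameter space is nontrivial, then each characterization fails at some parameter for a bifunction satisfying all assumptions of [7] (Theorems 3.2 and 4.2).
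3. Anchoring covers nonconvex values, gradient constraints and some moving affine constraints. It has an equivalent local form in finite dimensions, for closed lower semicontinuous mappings with convex values of dimension at least two (Theorems 3.3 and 3.4, Examples 3.1 and 3.2).

The sufficiency proof refines Minty's argument [16] as used in [3, 7], and the passage from it to the metric statements is standard. The main new step is the construction in Lemma 3.2. Necessity refers to the whole class of bifunctions in [7]. We do not claim it for subclasses, such as bifunctions linear in the last variable.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ and $E$ are real Banach spaces, $K\subseteq E$ is nonempty, closed and convex, and $F:K\to2^K$ has nonempty values. Closed balls are written $B(z,r)$. The symbol $\overline{\operatorname{cone}}\,A$ denotes the closure of $\{0\}\cup\{\lambda a:\lambda>0,\ a\in A\}$.

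The mapping $\eta:K\times K\to E$ is always continuous and satisfies *Condition A* of [7]:

$$\eta(u,u+\lambda(v-u))=\lambda\eta(u,v),\qquad u,v\in K,\ \lambda\in(0,1).$$

It follows that $\eta(u,u)=0$ and that the identity holds for every $\lambda\ge0$ with $u+\lambda(v-u)\in K$. We put $\eta_0(u,v)=u-v$.

For $f:X\times K\times E\to\mathbb R$ and $x\in X$, the problem is

$(QVLI)_x$ Find $u\in K$ with $u\in F(u)$ and $f(x,u,\eta(u,v))\le0$ for all $v\in F(u)$.

Its solution set is $Q(x)$. For $\varepsilon,\delta>0$, let

$$Q_\varepsilon(y)=\{u\in K: d(u,F(u))\le\varepsilon,\ f(y,u,\eta(u,v))\le\varepsilon\ \ \forall v\in F(u)\},\qquad Q^\delta_\varepsilon(x)=\bigcup_{y\in B(x,\delta)}Q_\varepsilon(y).$$

We call $F$ *closed* if its graph is closed. We call it *lower semicontinuous* if, whenever $u_n\to u$, each $v\in F(u)$ is a limit of points $v_n\in F(u_n)$.

**Definition 2.1** ([7]). Let $x_n\to x$. A sequence $\{u_n\}$ is *approximating* for $(QVLI)_x$, corresponding to $\{x_n\}$, if $u_n\in Q_{\varepsilon_n}(x_n)$ for some positive $\varepsilon_n\to0$. The problem $(QVLI)_x$ is

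(i) *well-posed* if it has exactly one solution and all approximating sequences, for all $x_n\to x$, converge to it;

(ii) *well-posed in generalized sense* if $Q(x)\ne\emptyset$ and each such sequence has a subsequence converging to a point of $Q(x)$.

The family is *parametrically well-posed* (*in generalized sense*) if (i) (respectively (ii)) holds for every $x$.

Requiring $\varepsilon_n$ to decrease, as in [7], gives the same notion. An approximating sequence lies eventually in each $Q_\varepsilon^\delta(x)$. Conversely, any choice of $u_n\in Q^{1/n}_{1/n}(x)$ is approximating.

**Definition 2.2.** The function $f$ is *$\eta$-admissible* if, for all $x\in X$ and $u,v\in K$:

(H1) $f(\cdot,u,\cdot)$ is lower semicontinuous;

(H2) $f(x,u,\cdot)$ is positively homogeneous;

(H3) $f(x,u,\eta(u,v))\le\liminf_{s\to0^+}f(x,u+s(v-u),\eta(u,v))$;

(H4) for each $\sigma>0$ there is $r>0$ such that

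$$f(y,w,\eta(z,w))\le f(y,z,\eta(z,w))+\sigma\|z-w\|,\qquad y\in B(x,r),\ z,w\in K\cap B(u,r).$$

It is *$\eta$-monotone* if the last inequality holds with $\sigma=0$ for all $y\in X$ and $z,w\in K$.

**Remark 2.1.** The functions in [7, Theorems 3.1 and 4.1] are exactly the $\eta$-admissible ones that are $\eta$-monotone. Condition (H3) is their lower $d$-semicontinuity. Condition (H4) is modelled on Spingarn's strict submonotonicity [17]. Unlike monotonicity, $\eta_0$-admissibility is preserved when $\langle G(x,u),d\rangle$ is added to $f(x,u,d)$, for any norm-continuous $G:X\times K\to E^*$.

For $z\in K$ and $t\ge1$, define

$$F^1(z)=\operatorname{cl}\bigcup_{v\in F(z)}[z,v],\qquad F^t(z)=K\cap\big(z+t(F^1(z)-z)\big).$$

These sets are closed, star-shaped about $z$ and increasing in $t$. They are convex if $F(z)$ is convex.

**Definition 2.3.** A *test sequence* with limit $u$ is a sequence $(u_n,t_n)\in K\times[1,\infty)$ with $u_n\to u$, $d(u_n,F(u_n))\to0$ and $t_n\to\infty$. For such a sequence, put

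$$L=\{w\in K: w\in F^{t_n}(u_n)\text{ for infinitely many }n\}.$$

A point $a\in K$ is an *anchor* of the sequence if one of the following holds:

(a) $u+s(a-u)\in L$ for arbitrarily small $s>0$;

(b) along a subsequence, there are $a_n\in F^1(u_n)$ with $a_n\to a$ and $u\in[u_n,a_n]$.

The mapping $F$ is *$\eta$-anchored* if, for every test sequence, $u\in F(u)$ and

$$\eta(u,v)\in\overline{\operatorname{cone}}\,\{\eta(u,a):a\text{ is an anchor}\}\qquad\forall v\in F(u). \tag{2.1}$$

**Remark 2.2.** The definition does not involve $f$. If $F(u)$ lies in the closure of the set of anchors, then (2.1) holds for every $\eta$. If $K=E$, an $\eta_0$-anchored mapping is $\eta$-anchored for every $\eta$. Indeed, $\lambda_k(a_k-u)\to v-u$ implies $\lambda_k\eta(u,a_k)=\eta(u,u+\lambda_k(a_k-u))\to\eta(u,v)$.

**Definition 2.4.** The mapping $F$ is *nondegenerate*, with constant $\rho>0$, if no value $F(z)$ is covered by $B(z,\rho)$ together with countably many half-lines issuing from $z$.

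This holds if all values are convex, of dimension at least two and of diameter greater than $2\rho$. In that case $F(z)\setminus B(z,\rho)$ contains a two-dimensional triangle, which countably many lines cannot cover.

## 3. Parametric Well-posedness with Anchored Constraint Mappings

In this section, we compare well-posedness with the condition

$$Q_\varepsilon^\delta(x)\ne\emptyset\quad\forall\varepsilon,\delta>0,\qquad\lim_{(\varepsilon,\delta)\to(0,0)}\operatorname{diam}Q_\varepsilon^\delta(x)=0. \tag{3.1}$$

We begin with a lemma of Minty type and its converse.

**Lemma 3.1.** *Let $F$ be $\eta$-anchored and $f$ be $\eta$-admissible. If an approximating sequence for $(QVLI)_x$ converges to $u$, then $u\in Q(x)$.*

**Proof.** Let $u_n\in Q_{\varepsilon_n}(x_n)$ with $x_n\to x$, $\varepsilon_n\to0$ and $u_n\to u$. By Condition A and (H2), the inequality $f(x_n,u_n,\eta(u_n,w))\le\varepsilon_n$ holds on each segment $[u_n,v]$ with $v\in F(u_n)$. By (H1) and the continuity of $\eta$, it holds on $F^1(u_n)$. Homogeneity then gives

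$$f(x_n,u_n,\eta(u_n,w))\le t\varepsilon_n\qquad\forall t\ge1,\ w\in F^t(u_n). \tag{3.2}$$

Put $t_n=\max\{1,\varepsilon_n^{-1/2}\}$. Then $(u_n,t_n)$ is a test sequence and $t_n\varepsilon_n\to0$. In particular, $u\in F(u)$.

The set $\{d:f(x,u,d)\le0\}$ is a closed cone containing $0$. By (2.1), it therefore suffices to show that

$$f(x,u,\eta(u,a))\le\sigma\|a-u\| \tag{3.3}$$

for every anchor $a$ and every $\sigma>0$. Take $r$ from (H4).

In case (a), let $w=u+s(a-u)\in L\cap B(u,r)$ with $0<s<1$. Along the indices for which $w\in F^{t_n}(u_n)$, conditions (H1), (H4) and (3.2) give

$$
\begin{aligned}
s f(x,w,\eta(u,a))=f(x,w,\eta(u,w))&\le\liminf_n f(x_n,w,\eta(u_n,w))\\
&\le\lim_n\big(t_n\varepsilon_n+\sigma\|u_n-w\|\big)=s\sigma\|a-u\|.
\end{aligned}
$$

Divide by $s$. Since $s$ can be taken arbitrarily small, (H3) yields (3.3).

In case (b), write $u=u_n+\lambda_n(a_n-u_n)$ with $\lambda_n\in[0,1]$. For large $n$ in the subsequence,

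$$f(x_n,u,\eta(u_n,a_n))\le\varepsilon_n+\sigma\|a_n-u_n\|.$$

If $\lambda_n=0$, this follows from (3.2), since $u=u_n$. If $\lambda_n>0$, apply (H4) with $z=u_n$ and $w=u$, divide by $\lambda_n$, and use (3.2). Now (H1) yields (3.3). □

**Lemma 3.2.** *Let $\eta=\eta_0$, and suppose that $F$ is not $\eta_0$-anchored. Then there are points $u_n\to u$ in $K$ with $d(u_n,F(u_n))\to0$, and positive numbers $\rho_n\to0$, with the following property. For any continuous functions $\gamma_n:X\to[0,1]$, there is an $\eta_0$-admissible and $\eta_0$-monotone $f$ such that, for all $y\in X$:*

(i) *$u\notin Q(y)$;*

(ii) *$f(y,u_n,u_n-v)\le\max\{\rho_n,\gamma_n(y)\|u_n-v\|\}$ for all $n$ and all $v\in F(u_n)$;*

(iii) *if $F$ is nondegenerate with constant $\rho$ and $0<\varepsilon<\rho$, then $Q_\varepsilon(y)\subseteq\{u\}\cup\{u_n:\gamma_n(y)\le\varepsilon/\rho\}$.*

*If every $\gamma_n$ is constant, then $f$ does not depend on $y$.*

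**Proof.** Fix a test sequence for which the requirement of Definition 2.3 fails. Passing to a subsequence creates no new anchors, so the failure persists. Let $S$ be the unit sphere of $E$. Let $\Gamma_0$ be the closure of the set of vectors $(a-u)/\|a-u\|$, where $a\ne u$ is an anchor.

*Step 1: choice of directions.* Given $\rho_n>0$, define the closed sets

$$D_n=\{e\in S:u_n+\rho_ne\in F^1(u_n)\},\qquad \Sigma_n(w)=\{e\in D_n:w\in u_n+\mathbb R_+e\}\quad(w\in E).$$

Thus $\Sigma_n(u_n)=D_n$, and $\Sigma_n(w)$ has at most one element if $w\ne u_n$. After passing to a subsequence, we shall choose $\rho_n\to0$ with $\rho_n\ge t_n^{-1/2}$, and a closed set $\Gamma\subseteq S$, such that:

- $\Gamma$ contains $\Gamma_0$ and every $\Sigma_n(u)$;
- either $u\notin F(u)$, or there is $v_0\in F(u)\setminus\{u\}$ with $e_0:=(v_0-u)/\|v_0-u\|\notin\Gamma$.

If $u\notin F(u)$, take $\rho_n=t_n^{-1/2}$ and $\Gamma=S$.

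Otherwise (2.1) fails, so there is $v_0\in F(u)\setminus\{u\}$ with $e_0\notin\Gamma_0$. Only finitely many $u_n$ equal $u$, for otherwise $v_0$ would be an anchor by (b). Discard these terms and put $e_n=(u-u_n)/\|u-u_n\|$ for $n\geq1$. Then $\Sigma_n(u)\subseteq\{e_n\}$.

If $e_n\not\to e_0$, pass to a subsequence with $\inf_{n\geq1}\|e_n-e_0\|>0$. Take $\rho_n=t_n^{-1/2}$ and $\Gamma=\Gamma_0\cup\operatorname{cl}\{e_n:n\ge1\}$.

If $e_n\to e_0$, let $l_n=\sup\{l\ge0:u_n+le_n\in F^1(u_n)\}$. We claim that $l_n\to0$. Otherwise, for some $l>0$, the points $a_n=u_n+le_n$ belong to $F^1(u_n)$ along a subsequence, and $u\in[u_n,a_n]$ for large $n$. Then $u+le_0$ is an anchor by (b), contrary to $e_0\notin\Gamma_0$. Discard the terms with $l_n=\infty$, and take $\rho_n=l_n+t_n^{-1/2}$ and $\Gamma=\Gamma_0$. Then $e_n\notin D_n$, so $\Sigma_n(u)=\emptyset$.

This completes the choice. From now on, $L$ refers to the resulting sequence. For fixed $w$, we have $\|w-u_n\|\le t_n\rho_n$ for large $n$. Hence

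$$w\in K\ \text{ and }\ \Sigma_n(w)\ne\emptyset\text{ for infinitely many }n\quad\Longrightarrow\quad w\in L. \tag{3.4}$$

*Step 2: definition of $f$.* Put $s(e)=0$ for $e\in\Gamma$. For $e\in S\setminus\Gamma$, put

$$s(e)=\inf\{s>0:u+se\in L\},\qquad\inf\emptyset=\infty.$$

By (a) and $\Gamma_0\subseteq\Gamma$, we have $s(e)>0$ for $e\notin\Gamma$. Let

$$\Sigma(w)=\{e\in S:w=u+se\text{ for some real }s\ge s(e)\}.$$

Then $\Sigma(u)=\Gamma$, and $\Sigma(w)$ has at most one element if $w\ne u$. Define

$$g(y,w,e)=\begin{cases}0,&e\in\Sigma(w),\\ \inf\big(\{1\}\cup\{\gamma_n(y):e\in\Sigma_n(w)\}\big),&e\notin\Sigma(w).\end{cases}$$

Set $f(y,w,0)=0$, and $f(y,w,d)=\|d\|\,g(y,w,-d/\|d\|)$ for $d\ne0$. Clearly (H2) holds, and $f$ is independent of $y$ if the $\gamma_n$ are constant.

Let $\lambda>0$. If $e\in\Sigma(w)$, then $e\in\Sigma(w+\lambda e)$, and the same is true for each $\Sigma_n$. Hence $g(y,w+\lambda e,e)\le g(y,w,e)$. This says that $f$ is $\eta_0$-monotone, so (H4) holds.

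*Step 3: semicontinuity.* We first prove a local finiteness property.

$(*)$ *If $w\in K$ and $e\in S\setminus\Sigma(w)$, then some neighborhood of $e$ misses $\Sigma(w)$ and meets $\Sigma_n(w)$ for only finitely many $n$.*

For $w=u$, the neighborhood $S\setminus\Gamma$ works. Let $w\ne u$, and suppose that $(*)$ fails. Since $\Sigma(w)$ is closed, there are $n_k\to\infty$ and $e'_k\in\Sigma_{n_k}(w)$ with $e'_k\to e$. For large $k$, we have $e'_k=(w-u_{n_k})/\|w-u_{n_k}\|$, so $e=(w-u)/\|w-u\|$. By (3.4), $w\in L$. Thus $s(e)\le\|w-u\|$ and $e\in\Sigma(w)$, a contradiction.

To prove (H1), fix $w\in K$. Since $f\ge0$ and $g\geq0$, it suffices to check that $g(\cdot,w,\cdot)$ is lower semicontinuous at the points $(y,e)$ with $e\notin\Sigma(w)$. By $(*)$, near such a point it is the minimum of $1$ and finitely many functions, each equal to $\gamma_n$ on the closed set $X\times\Sigma_n(w)$ and to $1$ elsewhere. All these functions are lower semicontinuous.

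To prove (H3), let $w\in K$ and $w+\lambda_0e\in K$, where $e\in S$ and $\lambda_0>0$. We show that

$$g(y,w+\lambda e,e)=g(y,w,e)\quad\text{for all small }\lambda>0. \tag{3.5}$$

This is clear if $e\in\Sigma(w)$, so let $e\notin\Sigma(w)$. Each of the sets

$$I=\{\lambda\in\mathbb R:e\in\Sigma(w+\lambda e)\},\qquad I_n=\{\lambda\in\mathbb R:e\in\Sigma_n(w+\lambda e)\}$$

is empty or of the form $[\alpha,\infty)$, and $0\notin I$. Choose $\lambda_1\in(0,\lambda_0]\setminus I$. By $(*)$ at the point $w+\lambda_1e$, only finitely many $I_n$ meet $[0,\lambda_1]$. After decreasing $\lambda_1$, each $I_n$ either contains $[0,\lambda_1]$ or misses it. This proves (3.5), and so $f$ is $\eta_0$-admissible.

*Step 4: properties (i)-(iii).* If $u\in F(u)$, then $g(y,u,e_0)=1$, so $f(y,u,u-v_0)>0$. This proves (i).

Let $v\in F(u_n)$. If $\|v-u_n\|\ge\rho_n$, the direction of $v-u_n$ lies in $D_n=\Sigma_n(u_n)$, so $f(y,u_n,u_n-v)\le\gamma_n(y)\|u_n-v\|$. Otherwise, $f(y,u_n,u_n-v)\le\|u_n-v\|<\rho_n$. This proves (ii).

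For (iii), let $z\in Q_\varepsilon(y)$ with $z\ne u$. The set $\Sigma(z)\cup\bigcup_{n:\,u_n\ne z}\Sigma_n(z)$ is countable. By nondegeneracy, there is $v\in F(z)$ with $\|v-z\|>\rho$ such that $e=(v-z)/\|v-z\|$ lies outside this set. Since $f(y,z,z-v)\le\varepsilon$, we get $g(y,z,e)<\varepsilon/\rho<1$. Hence $e\in\Sigma_n(z)$ and $\gamma_n(y)<\varepsilon/\rho$ for some $n$. The choice of $e$ forces $u_n=z$. □

**Remark 3.1.** Take $\gamma_n\equiv0$. The two lemmas show that, for $\eta=\eta_0$ and an arbitrary $F$, limits of approximating sequences are solutions for all $\eta_0$-admissible $f$ if and only if $F$ is $\eta_0$-anchored. Nondegeneracy is not needed for this.

**Theorem 3.1.** *Let $F$ be $\eta$-anchored and $f$ be $\eta$-admissible. For each $x\in X$, the problem $(QVLI)_x$ is well-posed if and only if (3.1) holds. In particular, the family is parametrically well-posed if and only if (3.1) holds for every $x$.*

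**Proof.** "⇒" The solution $u_x$ belongs to every $Q^\delta_\varepsilon(x)$. These sets increase with $\varepsilon$ and $\delta$. If their diameters did not tend to $0$, there would be $\alpha>0$ and $u_n\in Q^{1/n}_{1/n}(x)$ with $\|u_n-u_x\|>\alpha$. This approximating sequence would not converge to $u_x$.

"⇐" By (3.1), approximating sequences exist, and each of them is a Cauchy sequence. By Lemma 3.1, its limit lies in $Q(x)$. Since $Q(x)\subseteq Q^\delta_\varepsilon(x)$ for all $\varepsilon,\delta>0$, the set $Q(x)$ has only one point. □

The next theorem shows that the assumption on $F$ cannot be weakened.

**Theorem 3.2.** *Let $\eta=\eta_0$, and let $F$ be nondegenerate. The following are equivalent:*

(i) *$F$ is $\eta_0$-anchored;*

(ii) *for every $\eta_0$-admissible $f$ and every $x$, condition (3.1) implies that $(QVLI)_x$ is well-posed;*

(iii) *statement (ii) holds for those $f$ which are also $\eta_0$-monotone.*

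*If the values of $F$ are bounded, these statements are also equivalent to:*

(iv) *for every $\eta_0$-admissible, $\eta_0$-monotone $f$ independent of $x$, the validity of (3.1) for all $x$ implies parametric well-posedness.*

**Proof.** Theorem 3.1 gives (i)⇒(ii), and (ii) implies (iii) and (iv). Suppose that (i) fails, and apply Lemma 3.2.

Choose $x_n\to0$ with $x_n\ne0$, and let $\gamma_n(y)=\min\{1,\|y-x_n\|\}$. By Lemma 3.2(ii), $\{u_n\}$ is approximating for $(QVLI)_0$, corresponding to $\{x_n\}$. So all the sets $Q^\delta_\varepsilon(0)$ are nonempty. By Lemma 3.2(iii), for $\varepsilon<\rho$,

$$Q^\delta_\varepsilon(0)\subseteq\{u\}\cup\{u_n:\|x_n\|\le\delta+\varepsilon/\rho\}.$$

The least index on the right tends to infinity as $(\varepsilon,\delta)\to(0,0)$. Hence (3.1) holds at $x=0$. But $u_n\to u\notin Q(0)$, so (iii) fails.

If the values are bounded, take instead the positive constants

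$$\gamma_n=\frac1n\Big(1+\sup_{v\in F(u_n)}\|v-u_n\|\Big)^{-1}.$$

Then $f$ is independent of the parameter, and $\{u_n\}$ is approximating for every $x$. For $\varepsilon<\rho$, we have $Q^\delta_\varepsilon(x)\subseteq\{u\}\cup\{u_n:\gamma_n\le\varepsilon/\rho\}$. Thus (3.1) holds for every $x$, while $u\notin Q(x)$. So (iv) fails. □

We now give criteria for anchoring.

**Theorem 3.3.** *A closed mapping $F$ is $\eta$-anchored for every $\eta$ in each of the following cases:*

(i) *$F$ is lower semicontinuous, and each value is the closure of its interior relative to the closed affine hull of $K$;*

(ii) *$F$ has convex values, and for each $u\in F(u)$ there is $b\in K$ with this property: if $v\in F(u)$ and $\lambda\in(0,1)$, then $(1-\lambda)v+\lambda b\in F(z)$ for all $z\in K$ near $u$.*

**Proof.** Take a test sequence with limit $u$. Closedness gives $u\in F(u)$. By Remark 2.2, it suffices to approximate each point of $F(u)$ by anchors.

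(i) We work in the closed affine hull of $K$, which is a complete metric space. Put $U=\operatorname{int}F(u)$. For positive integers $k$ and $m$, put

$$O_{k,m}=U\cap\bigcup_{n\ge m}\big(\operatorname{int}F(u_n)+(k-1)(u_n-u)\big).$$

This set is open. By the assumptions, each $v\in U$ is a limit of points $v_n\in\operatorname{int}F(u_n)$, so $O_{k,m}$ is dense in $U$. By Baire's theorem, $\bigcap_{k,m}O_{k,m}$ is dense in $U$, and hence in $F(u)$.

Let $a$ belong to this intersection, and fix $k$. For infinitely many $n$, we have $a=v_n+(k-1)(u_n-u)$ with $v_n\in F(u_n)$. For these $n$,

$$u+\tfrac1k(a-u)=u_n+\tfrac1k(v_n-u_n)\in F^1(u_n).$$

So $a$ is an anchor by (a).

(ii) Let $v\in F(u)$, $\lambda\in(0,1)$ and $a=(1-\lambda)v+\lambda b$. For $s\in(0,1)$, we can write $u+s(a-u)=(1-s\lambda)v'+s\lambda b$ with $v'\in[u,v]\subseteq F(u)$. This point lies in $F(u_n)$ for large $n$. So $a$ is an anchor, and $a\to v$ as $\lambda\to0$. □

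**Remark 3.2.** Condition (1.1), applied to constant sequences, gives $\operatorname{int}F(z)\ne\emptyset$ for all $z$. A closed convex set with nonempty interior is the closure of its interior. Hence Theorems 3.1 and 3.3(i) contain [7, Theorem 3.1]. They also apply, with $K=E$, to $F(z)=m(z)+C$, where $m$ is continuous and $C$ is the closure of any nonempty open set.

In finite dimensions, test sequences can be eliminated. We write $\operatorname{ri}$ for the relative interior. We use the fact that every sequence of subsets of a finite-dimensional space has a subsequence converging in the Painlevé-Kuratowski sense, possibly to the empty set [18, Theorem 4.18].

**Theorem 3.4.** *Let $\dim E<\infty$. Let $F$ be closed and lower semicontinuous, with convex values of dimension at least two. The following are equivalent:*

(i) *$F$ is $\eta_0$-anchored;*

(ii) *$F$ is $\eta$-anchored for every $\eta$;*

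(iii) *whenever $u\in F(u)$, $v\in\operatorname{ri}F(u)$ and $v\ne u$, for each sufficiently small $s>0$ there is $T\ge1$ such that $u+s(v-u)\in F^T(z)$ for all $z\in K$ near $u$.*

**Proof.** The limit $u$ of a test sequence satisfies $u\in F(u)$, by closedness. Under (iii), all points of $(\operatorname{ri}F(u))\setminus\{u\}$ are anchors, and they are dense in $F(u)$. So (iii)⇒(ii)⇒(i).

Assume (i), and fix $u,v$ as in (iii). Put $P=\operatorname{aff}F(u)$, $w_s=u+s(v-u)$ and

$$\tau(z,s)=\inf\{T\ge1:w_s\in F^T(z)\}\in[1,\infty],\qquad 0\le s\le1.$$

*Claim. Every sequence $u_n\to u$ in $K$ has a subsequence along which $\limsup_n\tau(u_n,s)<\infty$ for all sufficiently small $s>0$.*

This is clear if $u_n=u$ infinitely often. Otherwise, by a diagonal argument, we may assume that $u_n\ne u$, that $(u-u_n)/\|u-u_n\|\to e_*$, and that $P\cap F^j(u_n)$ converges to a set $C_j$ for each integer $j\geq1$. The sets $C_j$ are convex and increase with $j$. Let $C=\operatorname{cl}\bigcup_jC_j\subseteq P$.

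By lower semicontinuity, there are $p_n\in F(u_n)$ with $p_n\to u$. By convexity, every point of $F^1(u_n)$ has distance at most $\|u_n-p_n\|$ from $F(u_n)$. Closedness now gives $\limsup_nF^1(u_n)\subseteq F(u)$, and so $\limsup_nF^j(u_n)\subseteq P$. Consequently, for fixed $j$, any compact subset of $E\setminus P$ or of $P\setminus C$ misses $F^j(u_n)$ for large $n$.

Write $E\setminus P$ and $P\setminus C$ as increasing unions of compact sets $A_j$ and $A_j'$. Choose $N_1<N_2<\cdots$ such that $F^j(u_n)$ misses $A_j\cup A'_j$ for $n\ge N_j$. Put $t_n=j$ for $N_j\le n<N_{j+1}$, and $t_n=1$ for $n<N_1$. Then $(u_n,t_n)$ is a test sequence with $L\subseteq C$.

An anchor of type (a) lies in $u+\overline{\operatorname{cone}}(C-u)$, and its existence implies $u\in C$. An anchor of type (b) lies on the half-line $u+\mathbb R_+e_*$. Since $\dim F(u)\ge2$, the points of $F(u)$ off this half-line are dense in $F(u)$. So (i) shows that an anchor of type (a) exists, and that

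$$u\in C,\qquad F(u)-u\subseteq\overline{\operatorname{cone}}(C-u). \tag{3.6}$$

In particular, $\operatorname{aff}C=P$.

The half-line $\{w_s:s>0\}$ meets $\operatorname{ri}C$. Otherwise, separation gives a nonzero linear functional on $P-u$ which is nonpositive on $C-u$ and nonnegative at $v-u$. By (3.6), this contradicts $v\in\operatorname{ri}F(u)$. Since $u\in C$, it follows that $w_s\in\operatorname{ri}C$ for all small $s>0$.

Such a point $w_s$ is interior, relative to $P$, to a simplex whose vertices lie in a single $C_j$. These vertices are limits of points of the convex sets $P\cap F^j(u_n)$. Hence $w_s\in F^j(u_n)$ for large $n$, and the claim is proved.

Suppose that (iii) fails for $u,v$. Then there are $s_k\to0$ in $(0,1)$ and, for each $k$, points $z_{k,n}\to u$ with $\tau(z_{k,n},s_k)\to\infty$ as $n\to\infty$. By the claim, $\tau(z_{k,n},s_k')$ is bounded along a subsequence for some $s_k'\in(0,s_k)$. So we can choose $z_k\in K\cap B(u,1/k)$ with

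$$\tau(z_k,s_k)>\max\{k,\tau(z_k,s'_k)\}.$$

The function $\tau(z_k,\cdot)$ is quasiconvex, because the sets $F^T(z_k)$ are convex. Therefore $\tau(z_k,s)>k$ for all $s\in[s_k,1]$. Thus $\tau(z_k,s)\to\infty$ for every $s\in(0,1]$, contrary to the claim. □

In the following examples, every value of $F$ has empty interior, so (1.1) fails.

**Example 3.1.** Let $\Omega\subseteq\mathbb R^d$ be nonempty, bounded and open, let $1\le p<\infty$, and let $K=E=W_0^{1,p}(\Omega)$. Let $M:E\to L^\infty(\Omega)$ be continuous, with $\operatorname{ess\,inf}M(z)>0$ for each $z$. Put

$$F(z)=\{v\in E:|\nabla v|\le M(z)\text{ a.e.}\}.$$

This mapping is closed and convex-valued. If $v\in F(u)$ and $\|M(z)-M(u)\|_\infty\le\lambda\operatorname{ess\,inf}M(u)$, then $(1-\lambda)v\in F(z)$. This scaling is a standard device for gradient constraints; see [19] for background. Theorem 3.3(ii) applies with $b=0$. Hence Theorem 3.1 holds for every $\eta$ and every $\eta$-admissible $f$.

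**Example 3.2.** Let $K=E$, let $V\ne E$ be a closed subspace with $\dim V\ge2$, and let $G:E\to E$ be bounded and linear. The mapping $F(z)=Gz+V$ is closed, lower semicontinuous and nondegenerate. We show that

$$F\text{ is }\eta_0\text{-anchored}\iff (G-cI)E\subseteq V\text{ for some real }c<1.$$

Suppose that such a $c$ exists. Then $F(z)=cz+V$, and the limit $u$ of any test sequence satisfies $u\in V=F(u)$. Also $V\subseteq F^t(z)$ for all $z$ and all $t\ge\max\{1,1/(1-c)\}$. So every point of $V$ is an anchor.

Conversely, let $F$ be $\eta_0$-anchored. Let $\pi:E\to E/V$ be the quotient map, and put $R=\pi(I-G)$. Then

$$\pi(F^t(z))\subseteq\{\pi z-sRz:0\le s\le t\}.$$

For $h\in E$, the test sequence $(h/n,\sqrt n)$ therefore has $L\subseteq V$. Since $F(0)\ne\{0\}$, it has an anchor, and either type of anchor makes $L$ nonempty. Hence $\pi h=s(h)Rh$ for some $s(h)\ge0$.

It follows that $Rh\mapsto\pi h$ is a well-defined linear map on the range of $R$ for which every nonzero vector is an eigenvector. So $\pi=sR$ for a single $s$, and $s>0$ because $\pi\ne0$. Take $c=1-1/s$.

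For instance, let $E=\mathbb R^3$. For the planes $F(z)=\{v:v_3=cz_3\}$, statement (ii) of Theorem 3.2 holds exactly when $c<1$. For the planes $F(z)=\{v:v_3=cz_1\}$, it fails for every $c\ne0$.

## 4. Parametric Well-posedness in Generalized Sense with Anchored Constraint Mappings

For $A\subseteq E$, the Kuratowski measure $\mu(A)\in[0,\infty]$ is the infimum of those $r>0$ for which finitely many sets of diameter at most $r$ cover $A$. We now replace (3.1) by

$$Q_\varepsilon^\delta(x)\ne\emptyset\quad\forall\varepsilon,\delta>0,\qquad\lim_{(\varepsilon,\delta)\to(0,0)}\mu(Q_\varepsilon^\delta(x))=0. \tag{4.1}$$

**Theorem 4.1.** *Let $F$ be $\eta$-anchored and $f$ be $\eta$-admissible. For each $x\in X$, the problem $(QVLI)_x$ is well-posed in generalized sense if and only if (4.1) holds. In particular, the family is parametrically well-posed in generalized sense if and only if (4.1) holds for every $x$.*

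**Proof.** "⇒" The set $Q(x)$ is nonempty and lies in every $Q^\delta_\varepsilon(x)$. It is compact, because every sequence in it is approximating. Put

$$\beta(\varepsilon,\delta)=\sup\{d(z,Q(x)):z\in Q_\varepsilon^\delta(x)\}.$$

If $\beta(\varepsilon,\delta)$ did not tend to $0$, some approximating sequence $u_n\in Q^{1/n}_{1/n}(x)$ would stay at a positive distance from $Q(x)$, which is impossible. The compactness of $Q(x)$ gives $\mu(Q^\delta_\varepsilon(x))\le2\beta(\varepsilon,\delta)$, and (4.1) follows.

"⇐" By (4.1), approximating sequences exist. Let $\{u_n\}$ be any of them. All but finitely many terms lie in $Q^\delta_\varepsilon(x)$, so $\mu(\{u_n:n\ge1\})\le\mu(Q^\delta_\varepsilon(x))$ for all $\varepsilon,\delta>0$. Thus the sequence is totally bounded and has a subsequence converging in $K$. By Lemma 3.1, the limit belongs to $Q(x)$. □

**Remark 4.1.** By Remark 3.2, this contains [7, Theorem 4.1]. Theorems 3.2 and 4.2 of [7] concern a different class, the jointly lower semicontinuous functions, and we do not claim to extend them.

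**Theorem 4.2.** *Let $\eta=\eta_0$. Suppose that $F$ is nondegenerate or that $K$ is compact. The following are equivalent:*

(i) *$F$ is $\eta_0$-anchored;*

(ii) *for every $\eta_0$-admissible $f$ and every $x$, condition (4.1) implies that $(QVLI)_x$ is well-posed in generalized sense;*

(iii) *for every $\eta_0$-admissible, $\eta_0$-monotone $f$ independent of $x$, the validity of (4.1) for all $x$ implies parametric well-posedness in generalized sense.*

**Proof.** Theorem 4.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

If (i) fails, apply Lemma 3.2 with $\gamma_n\equiv0$. The sequence $\{u_n\}$ is approximating for every $x$, so all the sets $Q^\delta_\varepsilon(x)$ are nonempty. For small $\varepsilon$, they lie in a compact set. This set is $\{u\}\cup\{u_n:n\ge1\}$ if $F$ is nondegenerate, and $K$ otherwise. So (4.1) holds for every $x$. But $u_n\to u\notin Q(x)$, and (iii) fails. □

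In two important cases, the same condition decides the question for all $\eta$ at once.

**Corollary 4.1.** *Let $F$ be nondegenerate. Suppose that $K=E$, or that the assumptions of Theorem 3.4 hold. The following are equivalent:*

(i) *$F$ is $\eta_0$-anchored;*

(ii) *(3.1) characterizes well-posedness for every $\eta$, every $\eta$-admissible $f$ and every $x$;*

(iii) *(4.1) characterizes well-posedness in generalized sense for every $\eta$, every $\eta$-admissible $f$ and every $x$.*

**Proof.** Under (i), $F$ is $\eta$-anchored for every $\eta$, by Remark 2.2 or Theorem 3.4. Theorems 3.1 and 4.1 then give (ii) and (iii). For the converses, take $\eta=\eta_0$ and apply Theorems 3.2 and 4.2. □

Finally, we show that nondegeneracy cannot simply be omitted from Theorems 3.2 and 4.2.

**Example 4.1.** Let $K=E=\mathbb R^2$, $\eta=\eta_0$, $e=(1,0)$ and $F(z)=[z,z+e]$. For the test sequence $u_n=(0,1/n)$, $t_n=n$, the sets $F^{t_n}(u_n)$ are pairwise disjoint. So $L=\emptyset$, there are no anchors, and $F$ is not $\eta_0$-anchored.

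Let $f$ be $\eta_0$-admissible and $\eta_0$-monotone. Then $Q_\varepsilon(y)=\{z:f(y,z,-e)\le\varepsilon\}$. By monotonicity, this set contains $z+\mathbb R_+e$ whenever it contains $z$. Hence each $Q^\delta_\varepsilon(x)$ is empty or unbounded, and neither (3.1) nor (4.1) ever holds. Statement (iii) of each of the two theorems is therefore vacuously true, although statement (i) is false.
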